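# Multiclass ROC Analysis—The Volume Under the Surface Bounds the Cost of Data Reduction for All Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

The volume under the receiver operating characteristic (ROC) surface, or VUS, is a practical figure-of-merit for multiclass diagnosis. Its decision theoretic derivation rests on the equal error utility (EEU) assumption. He, Gallas, and Frey showed that a smooth three-class ideal observer surface determines performance for all utilities, and asked whether the resulting analysis is truly utility independent. In this work, we answer that question for the VUS, as used to compare data with a processed version of the same data.

Suppose that processing removes a fraction $\varepsilon$ of the ideal observer's VUS in a problem with $K\ge2$ classes. We prove that the optimal expected utility falls by at most $2000\,\varepsilon^{1/K}$, for all prevalences, all finite sets of decisions, and all utilities in $[0,1]$. No assumption is made on the class distributions. For every $K$ and $\varepsilon$, an example loses at most this fraction of its VUS and at least $\varepsilon^{1/K}/6$ in utility. The worst case is thus determined up to an absolute constant, which we have not optimized. As a result, the VUS gained by combining two systems, minimized over their possible joint distributions, vanishes exactly when the first system is at least as good as the second in every such task.

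**Keywords:** Ideal observer; Le Cam deficiency; three-class ROC analysis; volume under the ROC surface

## I. Introduction

Diagnostic data are usually reconstructed, compressed, or converted to ratings before a decision is made. The designer of these steps seldom knows the utilities that will govern the decision. In breast imaging, for example, calling a cancer benign and calling it normal may have different consequences, and these consequences vary among clinics. One would like a single number that shows whether processing has preserved the information needed for all such decisions.

A general description of three-class performance uses a 5-D hypersurface [1], and the hypervolume under that hypersurface is degenerate as a figure-of-merit (FOM) [2]. The EEU assumption leads instead to a 2-D surface of sensitivities and to its volume, the VUS [3]. He, Gallas, and Frey [4] proved that this surface, when differentiable, determines the triplet of likelihood ratio distributions. Their broader aims were to learn whether EEU limits the analysis and to obtain a way of ranking systems. Their theorem, however, requires exact agreement of two entire surfaces. It does not say what a small change in VUS means for a decision maker whose utilities violate EEU.

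The purpose of this work is to supply that meaning for any number $K$ of classes. We show that the largest loss of utility compatible with losing a fraction $\varepsilon$ of the ideal VUS through processing is of order $\varepsilon^{1/K}$, with constants independent of $K$. The same order is already attained by EEU tasks. In this sense, removing the EEU assumption costs only an absolute constant.

We first review the VUS and earlier methods for comparing systems. We then define the loss due to data reduction and examine the role of EEU. Finally, we prove the bound and its sharpness, and derive corollaries on ranking and on nonideal observers.

## II. Background

### A. The Sensitivity Surface and Its Volume

Let the data $x$ have density $f_k$ under Class $k$, with respect to a finite measure $\mu$, and write $f=(f_1,\dots,f_K)$. The region under the ideal observer's sensitivity surface is the convex set

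$$H(f)=\Big\{\Big(\int\varphi_kf_k\,d\mu\Big)_{k=1}^K:\ \varphi_k\ge0,\ \sum_k\varphi_k\le1\Big\}.$$

Its volume $V(f)$ is the VUS, and $1/K!\le V(f)\le1$.

In the *categorization procedure*, one case is drawn from each class. The cases are presented in random order, and the observer must match all of them to their classes. For vectors $a^1,\dots,a^K\in[0,\infty)^K$, the value of the best assignment is

$$M(a^1,\dots,a^K)=\max_\sigma\prod_{n=1}^K a^n_{\sigma(n)},\tag{1}$$

where $\sigma$ ranges over permutations. Then

$$K!\,V(f)=\int M\big(f(x_1),\dots,f(x_K)\big)\,d\mu^K.\tag{2}$$

Thus $V(f)$ is the greatest attainable proportion correct in this procedure. Relations between ROC volumes and forced-choice performance are due to Scurfield [5] and to He and Frey [6]. Feng, Hong, Li, and Wei [7] proved (2) in general by mixed volumes, and used it to interpret and estimate the VUS. We will need (2) for arbitrary nonnegative integrable $f$, so a short proof is recalled in Appendix I.

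### B. Comparison of Systems for All Utilities

Blackwell [8] studied when one system is at least as good as another in every decision problem. Le Cam's deficiency [9], [10] measures the largest amount by which this can fail. The loss studied below is the deficiency of the processed data relative to the original data.

For two classes, Clémençon, Lugosi, and Vayatis [11] expressed the loss of area under the ROC curve through misordered pairs. Narasimhan and Agarwal [12] showed that a score with nearly optimal area yields nearly optimal classifications and probability estimates after a distribution-dependent transformation. Theirs is the closest earlier result, and we do not claim the two-class case as new. Bounds for general losses are also known in terms of lost mutual information [13]. We know of no corresponding bound in terms of the VUS for $K\ge3$. The binary arguments use the linear ordering of likelihood ratios, which is then unavailable.

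## III. Data Reduction, Task Performance, and the EEU Assumption

### A. Loss of Performance Under Data Reduction

A *reduction* replaces $x$ by an output $Y$. The mechanism may be random, but given $x$ it does not depend on the class. By appending the output to the data, we may regard $Y$ as a function of $x$. The likelihoods of the reduced data are then

$$g_k=\mathbb E_\mu[f_k\mid Y].$$

We have $H(g)\subseteq H(f)$. We discard the set on which the vector $g$ vanishes, since it has probability zero in every class.

A *task* consists of prevalences $P_k$, finitely many decisions $j$, and utilities $U_{jk}\in[0,1]$. The decisions need not be class labels. The optimal expected utility is

$$u(f)=\int\max_j\sum_kP_kU_{jk}f_k\,d\mu.$$

We wish to relate the two quantities

$$L=\sup_{\text{tasks}}\,[u(f)-u(g)]\qquad\text{and}\qquad\varepsilon=1-\frac{V(g)}{V(f)}.\tag{3}$$

### B. Role of the EEU Assumption

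In an EEU task the decisions are the class labels. Within each true class, all errors have the same utility, which does not exceed that of the correct decision. The expected utility is therefore a constant plus $w\cdot t$, where $t$ is the vector of sensitivities, $w\ge0$, and $\sum_kw_k\le1$.

For these tasks, elementary geometry suffices. Let $t^*$ maximize $w\cdot t$ over $H(f)$, and suppose that the reduction loses utility $\ell>0$. The set $(1-\ell)t^*+\ell H(f)$ is contained in $H(f)$ and satisfies $w\cdot t\ge w\cdot t^*-\ell$. The reverse inequality holds on $H(g)$. Comparing volumes gives

$$\ell\le\varepsilon^{1/K}.\tag{4}$$

This argument is unavailable without EEU. The utility then depends on the individual false decision fractions, which are not coordinates of $H(f)$. The question is whether a guarantee of the same order nevertheless holds.

## IV. Theory

We formulate the following conjecture and prove it in this section.

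**Conjecture**—There is an absolute constant $C$ such that $L\le C\varepsilon^{1/K}$ for every number of classes and every reduction.

We first introduce the properties of optimal assignments that are needed. We then use them to reconstruct the original data from the reduced data, with an error that is small under every class.

### A. Properties of Optimal Assignments

**Exchange of Cases**—The function $M$ is symmetric, and it is convex and positively homogeneous in each argument. Let $e_k$ be the $k$th coordinate vector. For a list $Z$ of $K-1$ vectors,

$$M(a,Z)=\max_k a_kM(e_k,Z).$$

Let $c(a;Z)$ be the smallest maximizing $k$. This is the class given to $a$ when it is presented with the *reference cases* $Z$.

The following exchange inequalities are standard in the theory of valuated matroids [14].

**Lemma 1**—For any list $z$ of $K-2$ nonnegative vectors and any nonnegative $a,a',b,b'$,

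$$M(a,a',z)M(b,b',z)\le\max\{M(a,b,z)M(a',b',z),\ M(a,b',z)M(a',b,z)\}.\tag{5}$$

If $X=(b^1,\dots,b^K)$ and $X_{-n}$ omits $b^n$, then

$$M(a,Z)M(X)\le\sum_{n=1}^KM(b^n,Z)M(a,X_{-n}).\tag{6}$$

*Proof:* Draw the two optimal assignments on the left of (5) as red and blue edges between vectors and classes. Every class, and every member of $z$, has one edge of each color. The alternating path starting at $a'$ therefore ends at $b$ or $b'$. Exchanging the colors on this path preserves the total product and gives assignments for one of the two pairs on the right. For (6), exchange $a$ with the member of $X$ that is assigned to the same class. ∎

**Removal of Ties**—We may assume that the optimal assignment of $g(x_1),\dots,g(x_K)$ is unique for almost every list with positive value. To see this, append to both $x$ and $Y$ auxiliary variables $\xi_1,\dots,\xi_K$ that are independent and uniform on $[1-\tau,1+\tau]$ under the reference measure. Replace $f_k,g_k$ by $\xi_kf_k,\xi_kg_k$. Two different assignments with positive products now have different products almost everywhere. Each VUS changes by a factor between $(1-\tau)^K$ and $(1+\tau)^K$, and each optimal utility changes by at most $\tau$. The desired bound thus passes to the limit $\tau\to0$.

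**Information Discarded by the Reduction**—Put $\rho_k=f_k/g_k$, with $\rho_k=1$ where $g_k=0$. Then $\mathbb E_\mu[\rho_k\mid Y]=1$. Define

$$\gamma_{kl}=\mathbb E_\mu\big[\,|\rho_k-\rho_l|\ \big|\ Y\big],\qquad D=K!\,[V(f)-V(g)].\tag{7}$$

The function $\gamma_{kl}$ measures how well Classes $k$ and $l$ could still be distinguished among cases with the same output. Almost everywhere, it lies in $[0,2]$, vanishes for $k=l$, and satisfies the triangle inequality in its indices.

**Weighted Reference Populations**—Let $\theta\le1$ be a positive function of $Y$ that is bounded away from zero, and let $d\nu=\theta\,d\mu$. When a case $x$ appears as an argument of $M$ or $c$, it stands for the vector $g(x)$. Define

$$S=\int M\,d\nu^K,\qquad m_k=\int g_k\,d\nu,$$

$$T_k(x)=\int M(x,Z)\,\mathbf 1\{c(x;Z)=k\}\,d\nu^{K-1}(Z),\qquad\Phi=\sum_kT_k.\tag{8}$$

Thus $T_k(x)$ is the weight of the trials in which $x$ is placed in Class $k$. We have $\int\Phi\,d\nu=S>0$, and both $S$ and $T_k$ are nondecreasing in $\theta$.

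Some case must occupy Class $i$ in any assignment, so $S\le Km_i\int M(e_i,Z)\,d\nu^{K-1}$. Since $M(x,Z)\ge g_i(x)M(e_i,Z)$, it follows that

$$\Phi(x)\ge\frac{S\,g_i(x)}{Km_i}\qquad\text{for every }i.\tag{9}$$

In particular, $\Phi>0$.

The next lemma is the main estimate. It says that when little VUS is lost, little information is discarded about any two classes in which a case is often placed.

**Lemma 2**—For every weight $\theta$ as above,

$$\int\frac1\Phi\sum_{k,l}T_kT_l\,\gamma_{kl}\,d\mu\le Q_K\sqrt{SD},\tag{10}$$

where

$$Q_K=4K(K-1)^2\binom{2K-4}{K-2}\binom K2^{1/2}.$$

Note that the outer integral uses $\mu$. Only the reference cases are weighted.

The second estimate says that a set carrying much of the Class $i$ mass must often supply the case placed in Class $i$.

**Lemma 3**—Assume that ties have been removed. If $F$ is a $Y$-measurable set with $\int_Fg_i\,d\nu=\lambda m_i$, then

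$$\int_FT_i\,d\nu\ge\lambda^KS/K.\tag{11}$$

Lemma 3 is proved in Appendix I and Lemma 2 in Appendix II.

### B. Relationship Between Lost VUS and Lost Utility

For a given weight $\theta$, call the smallest maximizer $c_\theta(x)$ of $T_k(x)$ the *dominant class* of $x$. It satisfies $T_{c_\theta}\ge\Phi/K$. Keeping two symmetric terms in (10), we obtain, for any measurable choice of class $k(x)$,

$$\int T_{k(x)}(x)\,\gamma_{k(x),c_\theta(x)}(x)\,d\mu(x)\le\frac K2\,Q_K\sqrt{SD}.\tag{12}$$

**Reconstruction of the Data**—Let $c_0$ be the dominant class for $\theta\equiv1$. It is a function of $Y$, and it is also the dominant class for every constant weight. We reconstruct the data from $Y$ as though the true class were $c_0$. Under Class $i$, the reconstructed data have probability density

$$\hat f_i=g_i\,\rho_{c_0}.$$

The factor $\rho_{c_0}$ is common to all classes and has conditional mean one, so $u(\hat f)=u(g)$ in every task. The total variation distance between $f_i$ and $\hat f_i$ is

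$$\delta_i=\frac12\int g_i\,\gamma_{i,c_0}\,d\mu.$$

Replacing $f_i$ by $\hat f_i$ changes the Class $i$ utility of any fixed rule by at most $\delta_i$. Applying this to an optimal rule for $f$ gives

$$L\le\max_i\delta_i.\tag{13}$$

Fix $i$, write $\delta=\delta_i$, and assume $\delta>0$.

**A Sequence of Reference Populations**—The cases responsible for $\delta$ may almost never be placed in Class $i$, in which event (10) says little about them. We therefore shift the reference population gradually toward these cases. Let

$$h=\tfrac12\gamma_{i,c_0},\qquad\theta_s=\max(\delta,sh),\qquad0\le s\le1.$$

Since $\int hg_i\,d\mu=\delta$, all these weights satisfy $\delta\le\theta_s\le1$ and $m_i\le2\delta$.

The corresponding value of $S$ is continuous and nondecreasing in $s$. It starts at

$$S_0=\delta^KK!\,V(g).\tag{14}$$

Choose $0=s_0<\dots<s_n=1$ so that the values $S_r$ at $s_r$ satisfy $S_r=2^rS_0$ for $r<n$ and $S_n\le2S_{n-1}$. Let $T^{(r)}$, $\Phi^{(r)}$, and $c_r$ denote the quantities (8) and the dominant class at $s_r$. This agrees with the earlier definition of $c_0$.

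By monotonicity and (9),

$$T^{(r)}_{c_{r-1}}\ge T^{(r-1)}_{c_{r-1}}\ge\frac{\Phi^{(r-1)}}K\ge\frac{S_{r-1}\,g_i}{2K^2\delta}.$$

Apply (12) at $s_r$ with $k=c_{r-1}$. Since $S_r\le2S_{r-1}$, this gives

$$\int g_i\,\gamma_{c_{r-1},c_r}\,d\mu\le\delta K^3Q_K\sqrt{2D/S_{r-1}}.$$

The right sides form a geometric sequence, and $\sqrt2/(1-2^{-1/2})<5$. Hence

$$\sum_{r=1}^n\int g_i\,\gamma_{c_{r-1},c_r}\,d\mu\le5\delta K^3Q_K\sqrt{D/S_0}.\tag{15}$$

**The Last Population**—Now take $s=1$, with $\nu$ and $m_i$ referring to this weight. Put $\kappa=4^{1-K}/K$ and

$$F=\{x:\ T^{(n)}_i(x)<\kappa S_ng_i(x)/m_i\}.$$

If $\int_Fg_i\,d\nu=\lambda m_i$, Lemma 3 gives $\lambda^KS_n/K\le\kappa S_n\lambda$. Therefore $\lambda\le1/4$. Since $h\le\theta_1$,

$$\int_Fhg_i\,d\mu\le m_i/4\le\delta/2,$$

and consequently

$$\int_{F^c}g_i\,\gamma_{i,c_0}\,d\mu\ge\delta.\tag{16}$$

Outside $F$ we have $T_i^{(n)}\ge\kappa S_ng_i/(2\delta)$. Applying (12) with $k=i$, and using $S_n\ge S_0$, we obtain

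$$\int_{F^c}g_i\,\gamma_{i,c_n}\,d\mu\le\delta K^24^{K-1}Q_K\sqrt{D/S_0}.\tag{17}$$

**Combination of the Estimates**—The triangle inequality gives

$$\gamma_{i,c_0}\le\gamma_{i,c_n}+\sum_{r=1}^n\gamma_{c_{r-1},c_r}.$$

Thus (15)–(17) imply

$$\delta\le\delta\,C_K\sqrt{D/S_0},\qquad C_K=Q_K\,(K^24^{K-1}+5K^3).$$

Canceling $\delta$ and using (13) and (14), we find

$$L^K\le C_K^2\,\frac{V(f)-V(g)}{V(g)}=C_K^2\,\frac{\varepsilon}{1-\varepsilon}.\tag{18}$$

For $K=2,3,4,5,6$, the values of $C_K/2000^{K/2}$ are less than $0.23$, $0.52$, $0.72$, $0.80$, and $0.78$, respectively. For $K\ge6$, increasing $K$ by one multiplies $Q_K$ by at most $4(7/6)(6/5)^2(7/5)^{1/2}<8$. It multiplies the other factor of $C_K$ by at most $4(7/6)^2<5.5$. Since $44<\sqrt{2000}$, we have $C_K^2\le0.64\cdot2000^K$ for every $K\ge2$.

If $\varepsilon\le1/3$, (18) now gives

$$L\le2000\,\varepsilon^{1/K}.\tag{19}$$

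If $\varepsilon>1/3$, then (19) follows from $L\le1$. This proves the conjecture.

### C. A Reduction That Attains the Order of the Bound

For $0<t\le1$, consider the system in Table I. The reduction merges Outcomes 1 and 2.

**TABLE I.** Class-Conditional Probabilities of the Three Outcomes

| | Outcome 1 | Outcome 2 | Outcome 3 |
|---|---|---|---|
| Classes $1,\dots,K-1$ | $t/2$ | $t/2$ | $1-t$ |
| Class $K$ | $t/2$ | $0$ | $1-t/2$ |

Outcome 3 has the largest likelihood ratio in favor of Class $K$, both before and after merging. Whenever a trial contains this outcome, it is optimal to place one such case in Class $K$ and to place the other cases arbitrarily. These trials contribute equally to (2) for the two systems.

The remaining trials contribute $(2^K-1)(t/2)^K$ before merging and $t^K/2$ afterward. Hence

$$V(f)-V(g)=\Big(\frac12-\frac1{2^K}\Big)\frac{t^K}{K!}.\tag{20}$$

Since $V(f)\ge1/K!$, the fraction of VUS lost is at most $t^K$.

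Now take prevalences $P_1=1/3$ and $P_K=2/3$, with utility one for a correct label and zero otherwise. Outcomes 1 and 2 contribute $t/3+t/6$ to the optimal accuracy before merging, and $t/3$ afterward. This EEU task therefore loses $t/6$.

For three classes and $t=0.2$, the VUS falls by only $0.0005$, while the accuracy falls by more than three percentage points. The discarded information affects a categorization trial only when all $K$ cases fall in the merged group.

### D. Theorem of Utility Independence and Corollaries on ROC Analysis

Combining (19) with the example for $t=\varepsilon^{1/K}$, we obtain the following theorem.

**Theorem of Utility Independence**—Let $K\ge2$ and $0\le\varepsilon\le1$. Consider all $K$-class systems and all reductions that remove at most a fraction $\varepsilon$ of the ideal observer's VUS. Let $W_K(\varepsilon)$ be the supremum of the resulting loss of optimal expected utility, over all prevalences, finite sets of decisions, and utilities in $[0,1]$. Then

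$$\frac16\,\varepsilon^{1/K}\ \le\ W_K(\varepsilon)\ \le\ 2000\,\varepsilon^{1/K}.$$

If only EEU tasks are allowed, the supremum lies between $\varepsilon^{1/K}/6$ and $\varepsilon^{1/K}$.

We next consider two systems $A$ and $B$, neither of which need be a reduction of the other. Their separate VUS values cannot rank them for all tasks, because different tasks may prefer different systems. The appropriate quantity is the VUS gained by adding one system to the other.

A *joint system* $J$ specifies, for each class, a joint distribution of the two data sets with the given marginals. Define

$$\operatorname{Adv}(B,A)=\sup_{\text{tasks}}[u(B)-u(A)],\qquad I(B,A)=\inf_J\Big[1-\frac{V(A)}{V(J)}\Big].$$

The minimization over joint systems follows the construction of unique information in [15], with the VUS in place of mutual information.

**Corollary 1 (Ranking)**—For $K$-class systems with standard Borel data spaces,

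$$\frac{V(A)}K\,I(B,A)\ \le\ \operatorname{Adv}(B,A)\ \le\ 2000\,I(B,A)^{1/K}.$$

In particular, $A$ is at least as good as $B$ in every task if and only if $I(B,A)=0$.

*Proof:* Both systems are reductions of any $J$. Hence $u(B)-u(A)\le u(J)-u(A)$, and (19) gives the upper bound.

For the lower bound we use Le Cam's randomization criterion [9], [10]. It states that $\operatorname{Adv}(B,A)$ is the infimum, over class-independent random transformations $\hat X$ of $X_A$, of the largest class-conditional total variation distance between $\hat X$ and $X_B$. Choose a transformation within $\tau$ of this infimum. Within each class, couple $X_B$ to $\hat X$ so that they differ with probability at most $\operatorname{Adv}(B,A)+\tau$. This defines a joint system $J$.

The pair $(X_A,\hat X)$ has VUS equal to $V(A)$. Replacing $\hat X$ by $X_B$ alters a categorization trial with probability at most $K(\operatorname{Adv}(B,A)+\tau)$. By (2), this quantity bounds $V(J)-V(A)$. Divide by $V(J)\ge V(A)$ and let $\tau\to0$. ∎

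The theorem also applies to nonideal observers. Suppose that an observer categorizes cases from their individual ratings and attains proportion correct $p$. The ratings are a reduction with $V(g)\ge p$. The best rule based on them therefore loses at most $2000(1-p/V(f))^{1/K}$ in any task.

A similar conclusion holds when no ratings are available. By a *reference trial* we mean $K-1$ fixed cases together with an open position for a new case.

**Corollary 2 (Forced-Choice Observers)**—Suppose that an observer attains proportion correct $p$ in the categorization procedure. Assume that its response probabilities depend only on the data presented, with independent randomness in different trials. For every integer $N\ge1$, there are at most $N$ reference trials with the following property. If $Y$ lists the observer's answers when a new case is placed in these trials, then the reduction to $Y$ satisfies

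$$L\le2000\left(\frac{V(f)-p+K^2/\sqrt N}{V(f)}\right)^{1/K}.$$

The reference trials depend on the observer and the class distributions, but not on the task.

*Proof:* We use an energy increment argument, as in [16]. Take $\mu$ to be the sum of the class distributions, so that it has mass $K$ and $\sum_kf_k=1$. Start with no reference trials. At each stage let $g$ be the likelihood of the answers collected so far, and suppose that $V(g)<p-K^2/\sqrt N$.

If $s_\sigma$ is the probability that the observer answers $\sigma$, then

$$p=\frac1{K!}\sum_\sigma\int s_\sigma(x_1,\dots,x_K)\prod_jf_{\sigma(j)}(x_j)\,d\mu^K.$$

Replace $f$ by $g$ in one position at a time. The final expression is at most $V(g)$, so the replacement in some position $j$ decreases it by more than $K/\sqrt N$. The factors in the other positions are probability densities. By averaging, there are therefore a permutation $\sigma$ and fixed cases $Z$ in those positions such that, with $k=\sigma(j)$,

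$$\int s_\sigma(x,Z)\,(f_k-g_k)(x)\,d\mu(x)>K/\sqrt N.$$

Append the answer in this reference trial to $Y$, and call the new likelihood $g^+$. The last integral equals $\int\mathbf 1\{\text{answer}=\sigma\}(g_k^+-g_k)\,d\mu$. The Cauchy–Schwarz inequality gives $\int|g^+-g|^2d\mu>K/N$.

By orthogonality of conditional expectations, $\int|g|^2d\mu$ thus increases by more than $K/N$. It never exceeds $\int|f|^2d\mu\le K$. After at most $N$ steps we must have $V(g)\ge p-K^2/\sqrt N$, and (19) completes the proof. ∎

## V. Conclusion

He, Gallas, and Frey showed that a smooth ideal sensitivity surface contains complete information about three-class performance. In this work, we have shown that the volume under the surface alone limits the harm that data reduction can do in any task with bounded utilities. The worst-case loss is of order $\varepsilon^{1/K}$ with or without the EEU assumption, uniformly in the number of classes. The VUS increment also gives an exact criterion for one system to be at least as good as another in all tasks.

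The exponent carries a caution. With three classes, the VUS lost can be as small as the cube of the utility lost, up to a constant, so a very small VUS difference need not be negligible.

These results concern population quantities and the best use of the reduced data. The constant 2000 is too large for numerical guarantees at the precision of a typical reader study. The optimal constant, and the number of labeled cases needed to learn the corresponding decision rules, remain to be determined.

## Appendix I

Here we derive the two facts that use the geometry of $H(f)$.

### A. Derivation of the Volume Formula

Following [7], let $\Delta(a)$ be the simplex with vertices $0,a_1e_1,\dots,a_Ke_K$. If $f$ takes finitely many values, $H(f)$ is the Minkowski sum of the corresponding simplices, weighted by the measures of the level sets. By Minkowski's expansion of volume [17, Sec. 5.1], it suffices to show that the mixed volume of $\Delta(a^1),\dots,\Delta(a^K)$ is $M(a^1,\dots,a^K)/K!$.

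By continuity we may take all entries positive, and by relabeling we may suppose that the identity assignment is optimal. Since $\Delta(a^n)$ contains the segment $[0,a^n_ne_n]$, monotonicity of mixed volumes gives the lower bound $\prod_na^n_n/K!$.

Linear programming duality for the assignment problem, applied to $\log a^n_k$, gives positive numbers $r_n$ and $w_k$ with $a^n_k\le r_nw_k$ and with equality for $k=n$. Thus $\Delta(a^n)\subseteq r_n\Delta(w)$. The mixed volume is therefore at most $\prod_nr_nw_n/K!$, which equals the lower bound.

Finally, the support function of $H(f)$ in direction $v$ is $\int\max(0,\max_kv_kf_k)\,d\mu$. Both sides of (2) are consequently continuous under $L^1$ convergence of $f$. This proves (2) for every nonnegative integrable $f$.

### B. Proof of Lemma 3

Let $\tilde g$ agree with $g$, except that its $i$th coordinate is set to zero on $F$. Write $H=H(\theta g)$ and $\tilde H=H(\theta\tilde g)$. Then $\tilde H\subseteq H$, and the $i$th coordinate is at most $(1-\lambda)m_i$ on $\tilde H$.

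Since $m_ie_i\in H$, convexity shows that $H$ contains $(1-\lambda)m_ie_i+\lambda H$. On this set the $i$th coordinate is at least $(1-\lambda)m_i$. Comparing volumes and using (2), we obtain

$$\int\big[M(g(x_1),\dots,g(x_K))-M(\tilde g(x_1),\dots,\tilde g(x_K))\big]\,d\nu^K\ge\lambda^KS.$$

The integrand is at most its first term. It vanishes almost everywhere unless the unique optimal assignment for $g$ places a member of $F$ in Class $i$. That member can occupy any of $K$ positions, so the integral is at most $K\int_FT_i\,d\nu$. This proves (11). ∎

## Appendix II

In this Appendix, we prove Lemma 2. We begin with a binary inequality, locate binary problems inside the $K$-class procedure, and then combine them.

### A. A Binary Inequality

Let $\alpha,\beta\ge0$ be integrable. Suppose that their conditional expectations $\bar\alpha,\bar\beta$ given $Y$ are positive on a $Y$-measurable set $G$. A prime denotes evaluation at a second case. We claim that

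$$\iint_{G\times G}\big[\max(\alpha\beta',\beta\alpha')-\max(\bar\alpha\bar\beta',\bar\beta\bar\alpha')\big]\,d\mu^2\ \ge\ \frac14\left(\int_G\frac{|\alpha\bar\beta-\beta\bar\alpha|}{\bar\alpha+\bar\beta}\,d\mu\right)^2.\tag{A1}$$

We may assume $\mu(G)>0$. Both sides are quadratic in $\mu$, so we may also assume that $(\alpha+\beta)\,d\mu$ is a probability measure on $G$. Expectations in this subsection refer to that measure. Put

$$\eta=\frac{\alpha}{\alpha+\beta},\qquad\zeta=\mathbb E[\eta\mid Y]=\frac{\bar\alpha}{\bar\alpha+\bar\beta},\qquad d=\mathbb E|\eta-\zeta|.$$

Using $\max(r,s)=(r+s+|r-s|)/2$, we see that (A1) is equivalent to

$$\mathbb E|\eta-\eta'|-\mathbb E|\zeta-\zeta'|\ge d^2/2.\tag{A2}$$

With $\operatorname{sgn}0=0$, define

$$\psi(x,x')=|\eta-\zeta'|-\operatorname{sgn}(\zeta-\zeta')(\eta-\zeta')\ge0.$$

Then $\mathbb E\psi=\mathbb E|\eta-\zeta'|-\mathbb E|\zeta-\zeta'|$. By Jensen's inequality, this is at most the left side of (A2).

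Let $J_+=(\zeta,\eta)$ and $J_-=(\eta,\zeta)$, where an interval with reversed endpoints is empty. Each has mean length $d/2$. Moreover,

$$\psi(x,x')+\psi(x',x)\ge2|J_+\cap J_+'|+2|J_-\cap J_-'|.\tag{A3}$$

To verify this, suppose that $J_+$ and $J_+'$ are both nonempty. If $\zeta<\zeta'$, then $\psi(x,x')=2\max(\eta-\zeta',0)\ge2|J_+\cap J_+'|$, and the case $\zeta>\zeta'$ is symmetric. If $\zeta=\zeta'$, the left side of (A3) is $|J_+|+|J_+'|$, which also suffices. The case of two nonempty intervals $J_-,J_-'$ follows by reflection. In all other cases the right side vanishes.

Taking expectations in (A3) and applying the Cauchy–Schwarz inequality,

$$\mathbb E\psi\ge\int_0^1\big[\Pr(t\in J_+)^2+\Pr(t\in J_-)^2\big]\,dt\ge2(d/2)^2.$$

This proves (A2), and hence (A1).

### B. Change of One Reference Case

For a list $z$ of $K-2$ vectors, define

$$R(z)=\iint\big[M(f(x),f(x'),z)-M(g(x),g(x'),z)\big]\,d\mu^2.$$

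Since $M$ is convex in each argument, Jensen's inequality shows that this integral is nonnegative over any product of two $Y$-measurable sets. It also shows that replacing the reduced likelihoods of reference cases by their full likelihoods cannot decrease the integral of $M$. Since $\nu\le\mu$, it follows from (2) that

$$\int R(z)\,d\nu^{K-2}\le\int R(z)\,d\mu^{K-2}\le D.\tag{A4}$$

We claim that, for any nonnegative vectors $a$ and $b$,

$$\int\min\{M(x,a,z),M(x,b,z)\}\,\gamma_{c(x;a,z),\,c(x;b,z)}(x)\,d\mu(x)\le4\sqrt{\binom K2M(a,b,z)R(z)}.\tag{A5}$$

Put $w_k=M(e_k,a,z)$ and $v_k=M(e_k,b,z)$. For $k\ne l$, let $G_{kl}$ be the set on which the minimum in (A5) is positive, $c(x;a,z)=k$, and $c(x;b,z)=l$. These sets are disjoint and $Y$-measurable, and the integrand vanishes outside their union.

Suppose that $G_{kl}$ is nonempty. On this set,

$$w_kg_k\ge w_lg_l\qquad\text{and}\qquad v_lg_l\ge v_kg_k.$$

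Both left sides are positive, and one inequality is strict because $c$ selects the smallest maximizer. Hence $w_kv_l>w_lv_k$. In particular $G_{lk}$ is empty, so at most $\binom K2$ of the sets are nonempty.

By (5),

$$w_kv_l\le\max\{M(e_k,e_l,z)M(a,b,z),\ w_lv_k\}.$$

The second entry is smaller than the left side. Therefore

$$w_kv_l\le M(e_k,e_l,z)M(a,b,z).\tag{A6}$$

Set $\alpha=w_kf_k$ and $\beta=v_lf_l$. On $G_{kl}$ we have $\bar\alpha=M(x,a,z)$ and $\bar\beta=M(x,b,z)$. Placing two cases in Classes $k$ and $l$, in the better order, and using (A6) gives

$$M(a,b,z)\,M(f(x),f(x'),z)\ge\max(\alpha\beta',\beta\alpha').$$

For $x,x'\in G_{kl}$, another application of (5) gives

$$M(a,b,z)\,M(g(x),g(x'),z)\le\max(\bar\alpha\bar\beta',\bar\beta\bar\alpha').$$

Let $R_{kl}$ be the part of $R(z)$ contributed by $G_{kl}\times G_{kl}$. Note that

$$|\alpha\bar\beta-\beta\bar\alpha|=\bar\alpha\bar\beta\,|\rho_k-\rho_l|,\qquad\frac{\bar\alpha\bar\beta}{\bar\alpha+\bar\beta}\ge\frac12\min(\bar\alpha,\bar\beta).$$

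Subtracting the two bounds on $M$ and applying (A1), we obtain

$$\int_{G_{kl}}\min(\bar\alpha,\bar\beta)\,\gamma_{kl}\,d\mu\le4\sqrt{M(a,b,z)R_{kl}}.$$

The rest of the domain of $R(z)$ is a finite disjoint union of products of $Y$-measurable sets, so $\sum R_{kl}\le R(z)$. Summing over the nonempty sets and using the Cauchy–Schwarz inequality proves (A5).

### C. Change of All Reference Cases

By (8),

$$\sum_{k,l}T_kT_l\gamma_{kl}(x)=\iint M(x,Z)M(x,Z')\,\gamma_{c(x;Z),\,c(x;Z')}(x)\,d\nu^{K-1}d\nu^{K-1}.\tag{A7}$$

We pass from $Z$ to $Z'$ one case at a time while keeping track of the complementary list. This adapts the path and encoding method of Jerrum and Sinclair [18].

Fix $x,Z,Z'$ for which the integrand is positive. Then $k=c(x;Z)$ differs from $l=c(x;Z')$. Choose optimal assignments that place $x$ in these classes. For each class other than $k$ and $l$, pair its occupant in $Z$ with its occupant in $Z'$. Also pair the occupant of Class $l$ in $Z$ with the occupant of Class $k$ in $Z'$.

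Exchange these $K-1$ pairs successively. This produces lists $Z=Z_0,\dots,Z_{K-1}=Z'$ and complementary lists $\bar Z_0,\dots,\bar Z_{K-1}$. At every stage, let each reference case keep its original class. One of the two lists then leaves Class $k$ free for $x$, and the other leaves Class $l$ free. Consequently,

$$M(x,Z_r)M(x,\bar Z_r)\ge M(x,Z)M(x,Z')\qquad\text{for every }r.\tag{A8}$$

At step $r$, write

$$Z_{r-1}=(y,z),\quad Z_r=(y',z),\quad\bar Z_{r-1}=(y',\bar z),\quad\bar Z_r=(y,\bar z).$$

By (A8) and the triangle inequality for $\gamma$, the integrand of (A7) is at most the sum over the steps of

$$\min\{M(x,y,z)M(x,y',\bar z),\ M(x,y',z)M(x,y,\bar z)\}\ \gamma_{c(x;y,z),\,c(x;y',z)}(x).\tag{A9}$$

Enlarge this sum to all choices of a position $y$ in $Z$, a position $y'$ in $Z'$, and $K-2$ of the remaining positions for $z$. The number of choices is

$$n_K=(K-1)^2\binom{2K-4}{K-2}.$$

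By symmetry, every choice has the same integral. Thus (A7) is at most $n_K$ times the integral of (A9) over $y,y',z,\bar z$.

Next apply (6) with $a=g(y)$ and $Z=(x,\bar z)$, and integrate over $X$ and $\bar z$ with respect to $\nu$. This gives

$$\int M(x,y,\bar z)\,d\nu^{K-2}(\bar z)\le\frac{K\,\Phi(x)\Phi(y)}S.$$

The integral of a minimum is at most the minimum of the integrals. Hence

$$\frac1{\Phi(x)}\sum_{k,l}T_kT_l\gamma_{kl}(x)\le\frac{Kn_K}S\int\min\{\Phi(y')M(x,y,z),\ \Phi(y)M(x,y',z)\}\,\gamma_{c(x;y,z),\,c(x;y',z)}(x)\,d\nu^K.$$

Integrate over $x$ with respect to $\mu$, and apply (A5) with $a=\Phi(y')g(y)$ and $b=\Phi(y)g(y')$. These positive scale factors do not change $c$. The left side of (10) is therefore at most

$$\frac{Q_K}S\int\sqrt{\Phi(y)\Phi(y')R(z)}\ \sqrt{M(y,y',z)}\ d\nu^K.$$

Finally, use the Cauchy–Schwarz inequality, (A4), and the identities $\int\Phi\,d\nu=\int M\,d\nu^K=S$. The last expression is at most

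$$\frac{Q_K}S\sqrt{S^2D}\,\sqrt S=Q_K\sqrt{SD}.$$

This proves Lemma 2. ∎
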